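\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\rct}{\textnormal{rct}}
\newcommand{\obs}{\textnormal{obs}}
\newcommand{\fix}{\textnormal{fix}}
\newcommand{\seq}{\textnormal{seq}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\indic}{\bm{1}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Honest intervals for transported treatment effects by replicating calibration experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
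\maketitle

\begin{abstract}
\citet{li2026} transports a treatment effect by calibrating an observational contrast to a small experiment. The resulting interval has root-$n$ length, but its target can differ from the transported average treatment effect when the calibration is wrong. We ask how short an interval can be when the calibration is right, if it must cover the transported effect in either case. We assume bounded experimental outcomes, conditionally independent replicates within sites, nonatomic covariates and a known $f$-divergence bound on the covariate shift, but no smoothness. With one measurement per site the interval cannot shrink. With $n$ measurements spread evenly over sites its length is at least of order $n^{-2/5}$. Unequal replication can do better. For every superlinear divergence bound that permits a density ratio of two, and every budget of sites and measurements, we find the optimal expected length up to constants, both for fixed and for sequential allocations. The lower bounds hold even if the observational distribution is known. The matching intervals need a bounded, nondegenerate calibration basis, at least $n$ observational records, and a contrast estimated at rate $n^{-1/2}$. A series test decides exactly when root-$n$ length is possible. Under a second moment bound on the density ratio it is not: with up to $n$ sites, the optimal length is of order $n^{-1/2}\log n$ for fixed allocations and $(n^{-1}\log n)^{1/2}$ for sequential ones.
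\end{abstract}

\section{Introduction}
\label{sec:intro}

A large observational dataset can describe how a treatment effect varies across a population even when it gets the size of that effect wrong. \citet{li2026} exploits this by regressing experimental outcomes on a basis expansion of the observational treatment-control contrast, and then averaging the fit over the target population. The procedure needs no sampling weights and is asymptotically efficient for a projected estimand $\bar\tau$.

If the calibration is correctly specified, $\bar\tau$ equals the transported average treatment effect (ATE) $\tau$. Otherwise the two can be far apart: in the misspecified multivariate simulations of \citet{li2026}, $\bar\tau\approx1.79$ and $\tau\approx1.18$. (The coverage display in Theorem 1 of that paper is printed with $\tau$; its proof and the surrounding text concern $\bar\tau$.) The natural improvement would be an interval that always covers $\tau$ and keeps root-$n$ length when the calibration is correct. We determine when such an interval exists.

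The motivating data suggest where to look. The crop rotation study of \citet{kluger2022}, as analyzed by \citet{li2026}, has 611 experiments at only 89 pairs of location and year. A single measurement at a site cannot separate calibration error from noise, whereas several measurements can. We therefore treat the allocation of measurements to sites as part of the procedure.

We work with bounded outcomes, conditionally independent replicates, nonatomic covariates and a known bound on the covariate shift. In this model the desired interval does not exist without replication, nor with equal replication. It does exist for suitably unequal replication exactly when the covariate shift passes a series test, provided that the observational contrast is estimated accurately and the calibration basis is bounded and nondegenerate. More generally, we give one formula for the optimal length under fixed allocations and one under sequential allocations. Their constants do not depend on the overlap bound or on the budgets, so all logarithmic factors are sharp.

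\subsection{Related work}
\label{sec:related}

Parametric correction of an observational effect estimate by an experiment goes back at least to \citet{kallus2018}. That weighted means cannot be estimated uniformly when both the weights and the regression are unknown and rough is due to \citet{robins1997}. \citet{barber2020} proves a related impossibility for distribution-free regression intervals, and \citet{lee2023} show that repeated measurements can circumvent it. Our bound for unreplicated designs is a version of these arguments. We also use two standard devices for adaptive confidence sets: estimating the error of a pilot fit \citep{robins2006}, and bounding the length at one law by coverage at nearby laws \citep{low1997,cai2004}. Divergence bounds on covariate shift are familiar from distributionally robust learning \citep{duchi2021}.

Several works study heterogeneity across replicated units. \citet{kania2025} derive minimax separation rates for testing the homogeneity of binomial random effects with equally many trials per study. \citet{hoshino2026} uses within-site randomization to measure heterogeneity and considers the joint allocation of sites and participants. \citet{wang2022} compare equal and sequential allocation for estimating the mean, median, trimmed mean and maximum of a population of bandit arms.

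The closest technical work concerns the search for a rare biased coin \citep{malloy2012,jamieson2016}. If a fraction $\pi$ of coins has bias $a$, and both numbers are known, sequential search takes of order $1/(\pi a^2)$ flips and equal allocation costs a further factor $\log(1/\pi)$. \citet{jamieson2016} adapt to unknown $(\pi,a)$ up to logarithmic factors. These two costs are the individual terms in our formulas. Dividing effort among dyadic scales is also an established idea, known as Levin's work investment strategy \citep{goldreich2014}. What we add is the link to the coverage of $\tau$, and a proof that the costs of the scales must be \emph{summed}, for every overlap bound in our class and every allocation. The sum is what determines the root-$n$ threshold. We know of no earlier characterization of this kind.

Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:estimation} constructs the intervals and Section~\ref{sec:optimality} shows that they cannot be improved. Section~\ref{sec:examples} evaluates the formulas and Section~\ref{sec:conclusion} discusses limitations. The longer proofs are in the appendix.

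\section{An alternative coverage requirement}
\label{sec:setting}

We keep the notation of \citet{li2026}. The observational sample consists of $N$ i.i.d.\ triples $(Y,Z,X)$ with covariate density $f_{\obs}$ and contrast
\[
\Delta(x)=\e_{\obs}[Y\mid X=x,Z=1]-\e_{\obs}[Y\mid X=x,Z=0].
\]
An independent experiment, with covariate density $f_{\rct}$, yields measurements $D$ of the treatment effect with conditional mean $\mu(x)=\e_{\rct}[D\mid X=x]$. Our target is $\tau=\e_{\obs}[\mu(X)]$, which is the transported ATE under mean exchangeability. For a known vector-valued basis $\psi$, let $\cf=\{\beta^\top\psi(\Delta(\cdot))\}$, and let $\bar\mu=\bar\beta^\top\psi(\Delta(\cdot))$ be the $L^2(f_{\rct})$ projection of $\mu$ onto $\cf$. The estimand of \citet{li2026} is $\bar\tau=\e_{\obs}[\bar\mu(X)]$. The calibration is \emph{correct} if $\mu\in\cf$.

\begin{assumption}[Replication]
\label{assump:replication}
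There are $m$ available sites, with covariates $X_1,\ldots,X_m$ drawn i.i.d.\ from $f_{\rct}$. Given these, the potential measurements $D_{i1},D_{i2},\ldots$ are independent within and across sites, and $D_{i\ell}$ follows the conditional law of $D$ given $X=X_i$. Also $|D|\leq1$.
\end{assumption}

A \emph{design} takes at most $n\geq m$ measurements. In choosing the site of each one, it may use the observational data, all site covariates and external randomization. A \emph{sequential} design may also use earlier measurements and may return to any site. A \emph{fixed} design may not use earlier measurements. A \emph{balanced} design takes exactly $n/m$ measurements at each site. The setting of \citet{li2026} is the balanced design with $m=n$.

To quantify overlap, fix a convex, nondecreasing, lower semicontinuous $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$ and $\varphi(2)\leq1$. We assume that $\varphi$ is superlinear, meaning that its conjugate
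\[
\Phi(u)=\sup_{t\geq0}\{ut-\varphi(t)\}
\]
is finite for all $u\geq0$.

\begin{assumption}[Quantified positivity]
\label{assump:positivity}
The densities $f_{\rct}$ and $f_{\obs}$ have the same null sets, and $\omega=f_{\obs}/f_{\rct}$ satisfies $\e_{\rct}[\varphi(\omega(X))]\leq1$.
\end{assumption}

For $\Gamma\geq2$ this includes the moment bounds $\e_{\rct}[\omega^q]\leq\Gamma^q$ with $q>1$, as well as the uniform bound $\omega\leq\Gamma$, for which $\Phi(u)=\Gamma u$. The analyst knows $\varphi$ but not $\omega$.

Fix $\alpha\in(0,1/4]$. We call an interval $I$ \emph{honest} if $\Pr(\tau\in I)\geq1-\alpha$ under every experimental law satisfying Assumptions~\ref{assump:replication} and~\ref{assump:positivity}. In particular, it must cover when $\mu\notin\cf$. We write $|I|$ for its length.

Put $\Phi_k=\Phi(2^k)$. We use the following facts repeatedly:
\begin{equation}
\label{eq:facts}
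ut\leq\varphi(t)+\Phi(u),\qquad \Phi(2u)\geq2\Phi(u),\qquad \Phi(u)\geq u\ \ (u\geq1),\qquad \varphi\big(\Phi(u)/u\big)\leq\Phi(u).
\end{equation}
The first is the definition of $\Phi$. The second follows from convexity and $\Phi(0)=0$, and the third from $\Phi(u)\geq2u-\varphi(2)$. For the fourth, write $\varphi(t)=\sup_{v\geq0}\{tv-\Phi(v)\}$ with $t=\Phi(u)/u$. The terms with $v\geq u$ are nonpositive by convexity, and the others are at most $tu$.

The answer to our question is expressed through two sums:
\begin{equation}
\label{eq:costs}
n_{\seq}(K)=\sum_{k=0}^K4^{K-k}\Phi_k,\qquad n_{\fix}(K)=\sum_{k=0}^K4^{K-k}\Phi_k\log(e\Phi_k).
\end{equation}
For $\bullet\in\{\fix,\seq\}$, define
\begin{equation}
\label{eq:epsilon}
\epsilon_\bullet(m,n)=2^{-K_\bullet},\qquad K_\bullet=\max\{K\geq0:\ \Phi_K\leq m,\ n_\bullet(K)\leq n\},
\end{equation}
with $K_\bullet=-1$ if the set is empty. Note that $n_\bullet(K+1)\geq4n_\bullet(K)$.

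To interpret \eqref{eq:costs}, observe that a set of experimental probability $1/\Phi_k$ can hold about a fraction $2^{-k}$ of the target population. A calibration error of size $2^{k-K}$ on this set moves $\tau$ by about $2^{-K}$. Finding the error takes about $\Phi_k$ sites, with about $4^{K-k}$ measurements at each.

We measure misspecification by the largest mean absolute error that the overlap bound allows:
\[
\|h\|_\varphi=\sup\big\{\e_{\rct}[v(X)|h(X)|]:\ v\geq0,\ \e_{\rct}[v(X)]\leq1,\ \e_{\rct}[\varphi(v(X))]\leq1\big\}.
\]
This is a seminorm, monotone in $|h|$, and it is at most $\sup|h|$. Taking $v=1$ and $v=\omega$ shows that it dominates both $\e_{\rct}|h(X)|$ and $\e_{\obs}|h(X)|$. It can be read off from tail probabilities in the experiment.

\begin{proposition}
\label{prop:tails}
For $|h|\leq2$ and an integer $j\geq0$, let $T_j(h)=\sum_{k=0}^j\Phi_k\Pr_{\rct}(|h(X)|>2^{k-j})$. Then
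\[
2^{-j}\min\{1,T_j(h)/2\}\leq\|h\|_\varphi\leq2^{-j}\{3+2T_j(h)\}.
\]
\end{proposition}
\begin{proof}
On $S=\{|h|>2^{-j}\}$, let $\kappa(x)$ be the largest $k\leq j$ with $|h(x)|>2^{k-j}$, so that $2^{\kappa-j}<|h|\leq2^{\kappa+1-j}$. Put $R=\e_{\rct}[\Phi_\kappa\indic_S]$. Since $\Phi_k$ at least doubles with $k$, we have $R\leq T_j(h)\leq2R$. For any feasible $v$, \eqref{eq:facts} gives
\[
v|h|\leq2^{-j}v+2^{1-j}\{\varphi(v)+\Phi_\kappa\indic_S\},
\]
and taking expectations proves the upper bound. For the lower bound, take $v=2^{-\kappa}\Phi_\kappa\indic_S/\max(1,R)$. This is feasible by convexity and the last inequality in \eqref{eq:facts}, and $\e_{\rct}[v|h|]\geq2^{-j}\min(1,R)$.
\end{proof}

\section{Estimation and inference}
\label{sec:estimation}

Choose $\bullet\in\{\fix,\seq\}$ and let $K=K_\bullet$. If $K\leq6$, return $I=[-1,1]$. Otherwise proceed as follows.

\begin{enumerate}
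\item Hold out $N_0=\lfloor N/2\rfloor$ observational records. Fit $\hat\Delta$ to the others with any learner.

\item Take $\lfloor n/m\rfloor$ measurements at each of $\lfloor m/2\rfloor$ sites. Regress the site means on $\psi(\hat\Delta(X_i))$ by ordinary least squares to get $\hat\beta$, setting $\hat\beta=0$ if the fit is singular. Let $\hat f$ be $\hat\beta^\top\psi(\hat\Delta(\cdot))$ clipped to $[-1,1]$, and let $\hat\tau$ be its average over the held-out records.

\item For $j=1,\ldots,K-6$, run the following \emph{test $j$} on fresh sites. For each level $k=0,\ldots,j$, assign $\lceil\Phi_k\rceil$ sites to that level and put
\[
b=2^{k-j},\qquad t_k=\lceil\log(e\Phi_k)\rceil+2.
\]
At each of these sites, form the residuals $\{D_{i\ell}-\hat f(X_i)\}/2$ in $t_k$ blocks of $16/b^2$ measurements. The site raises an \emph{alarm} if its running mean residual exceeds $b$ in absolute value after every one of the $t_k$ blocks. The test passes if no site raises an alarm.

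The fixed design measures all blocks. The sequential design leaves a site after the first block at which the running mean lies in $[-b,b]$. It also abandons test $j$, counting it as failed, if that test would need more than $1024\,n_{\seq}(j)$ measurements.

\item Let $J$ be the largest $j$ whose test passes, with $J=0$ if none does. Return
\[
I=\Big[\hat\tau\pm\Big(16\log(10/\alpha)\,2^{-J}+\sqrt{2\log(4/\alpha)/N_0}\Big)\Big]\cap[-1,1].
\]
\end{enumerate}

The center $\hat\tau$ is the estimator of \citet{li2026}, apart from sample splitting, the use of site means and clipping. Step 3 looks for small, widespread errors at a few heavily replicated sites, and for large, rare errors at many lightly replicated ones.

\begin{theorem}
\label{thm:upper}
Suppose Assumptions~\ref{assump:replication} and~\ref{assump:positivity} hold and $N\geq2$. The procedure is a design of the chosen type that uses at most $m$ sites and $n$ measurements. Its interval is honest for every learner and every observational law.

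Suppose in addition that $N\geq n$, that $\|\psi\|\leq B$ on the values of $\Delta$ and $\hat\Delta$, that the smallest eigenvalue of $\e_{\rct}[\psi(\Delta(X))\psi(\Delta(X))^\top]$ is at least $\lambda>0$, and that
\begin{equation}
\label{eq:rate}
\e\int\|\psi(\hat\Delta(x))-\psi(\Delta(x))\|^2\,dP_{\rct}(x)\leq B^2/n,
\end{equation}
where $P_{\rct}$ is the experimental covariate law. Then
\[
\e|I|\leq C\big\{\epsilon_\bullet(m,n)+\|\mu-\bar\mu\|_\varphi\big\},
\]
where $C$ depends only on $\alpha$, $B$ and $\lambda$.
\end{theorem}

Condition \eqref{eq:rate} is a mean square version of the rate condition in Theorem 1 of \citet{li2026}, with $O(n^{-1/2})$ in place of $o(n^{-1/2})$. Here it affects only the length of the interval. The procedure does not need to know $B$, $\lambda$ or the size of the misspecification.

\section{Minimax optimality}
\label{sec:optimality}

Fix an observational law whose covariate distribution is nonatomic. We allow the analyst to know this law exactly, so the bounds below hold for every $N$. Fix any $\mu_0\in\cf$ with $|\mu_0|\leq1/2$. Let $P_0$ be the experimental law with
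\[
f_{\rct}=f_{\obs},\qquad D=\mu_0(X)+\xi/2,
\]
where $\xi$ is a fair sign independent of $X$. Under $P_0$ the calibration is correct and there is no covariate shift. We write $\e_0$ for expectation under this law.

\begin{theorem}
\label{thm:lower}
In this setting there is an absolute constant $c>0$ such that, for all $\varphi$, $m$ and $n$, every honest interval satisfies
\[
\e_0|I|\geq c\,\epsilon_{\seq}(m,n).
\]
If the design is fixed, then $\e_0|I|\geq c\,\epsilon_{\fix}(m,n)$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} thus identify $\epsilon_\bullet(m,n)$ as the optimal worst-case length over correctly calibrated laws that meet the conditions of Theorem~\ref{thm:upper}, whenever $P_0$ is among them. The main step in the lower bound is to show that one measurement can be useful for only a bounded number of the terms in \eqref{eq:costs}, however it is chosen.

Since $c$ is absolute, we may apply Theorem~\ref{thm:lower} to the bound $\omega\leq\Gamma$ with $\Gamma>m$, for which $K_{\seq}=-1$. Hence no design gives a shrinking interval if we know only that $\omega$ is bounded. The freedom from overlap conditions that \citet{li2026} obtains for $\bar\tau$ cannot be extended to $\tau$.

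The next result shows that unequal replication is necessary, and that the misspecification term in Theorem~\ref{thm:upper} has the right order.

\begin{proposition}
\label{prop:balanced}
In the setting of Theorem~\ref{thm:lower}, the following hold for every $\varphi$ and every honest interval.
\begin{enumerate}
\item[(a)] If no site is measured more than once, then $\e_0|I|\geq1/32$.
\item[(b)] If the design is balanced, then $\e_0|I|\geq\max\{m^{-1},m^{1/4}n^{-1/2}\}/64\geq n^{-2/5}/64$.
\item[(c)] For any design and any $\delta\in(0,1/2]$, some law satisfying Assumptions~\ref{assump:replication} and~\ref{assump:positivity} has $f_{\rct}\geq2f_{\obs}/3$, $|\mu-\mu_0|\leq\delta$ and $\e|I|\geq\delta/4$.
\end{enumerate}
\end{proposition}

Under the basis conditions of Theorem~\ref{thm:upper}, the law in (c) has $\|\mu-\bar\mu\|_\varphi\leq(1+B^2/\lambda)\delta$, because $\bar\mu-\mu_0$ is the projection of $\mu-\mu_0$. We do not claim that the bound in (b) is attained for every $\varphi$.

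\section{Examples}
\label{sec:examples}

We first settle when the root-$n$ length of the interval for $\bar\tau$ can be retained for $\tau$.

\begin{corollary}
\label{cor:threshold}
Fix $\varphi$ and let $m=n\to\infty$. Then
\begin{align*}
\epsilon_{\seq}(n,n)=O(n^{-1/2})&\iff\sum_{k\geq0}4^{-k}\Phi(2^k)<\infty,\\
\epsilon_{\fix}(n,n)=O(n^{-1/2})&\iff\sum_{k\geq0}4^{-k}\Phi(2^k)\log\{e\Phi(2^k)\}<\infty.
\end{align*}
\end{corollary}
\begin{proof}
The partial sums are $4^{-K}n_\bullet(K)$, and the site constraint in \eqref{eq:epsilon} is redundant because $\Phi_K\leq n_\bullet(K)$. If the series has finite sum $S$, then $n<n_\bullet(K_\bullet+1)\leq S4^{K_\bullet+1}$, so $\epsilon_\bullet\leq2\sqrt{S/n}$. If it diverges, then $n\epsilon_\bullet^2\geq4^{-K_\bullet}n_\bullet(K_\bullet)\to\infty$.
\end{proof}

For the bound $\e_{\rct}[\omega^q]\leq\Gamma^q$, the conjugate $\Phi(u)$ is a constant multiple of $u^{q/(q-1)}$. Summing \eqref{eq:costs} gives Table~\ref{table:rates}.

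\begin{table}[ht]
\centering
\caption{Order of the optimal length under correct calibration with $m=n$. The last column gives the order of the number of sites needed for length $\epsilon$. The first row is uniform in $\Gamma\geq2$, with lengths capped at one. In the other rows $q$ and $\Gamma$ are fixed.}
\label{table:rates}
\begin{tabular}{lccc}
\toprule
Overlap bound & Fixed & Sequential & Sites\\
\midrule
$\omega\leq\Gamma$ & $(\Gamma\log\Gamma/n)^{1/2}$ & $(\Gamma/n)^{1/2}$ & $\Gamma/\epsilon$\\
$q$th moment, $q>2$ & $n^{-1/2}$ & $n^{-1/2}$ & $\epsilon^{-q/(q-1)}$\\
second moment & $n^{-1/2}\log n$ & $(\log n/n)^{1/2}$ & $\epsilon^{-2}$\\
$q$th moment, $1<q<2$ & $(\log n/n)^{1-1/q}$ & $n^{-(1-1/q)}$ & $\epsilon^{-q/(q-1)}$\\
\bottomrule
\end{tabular}
\end{table}

Under a fixed bound $\omega\leq\Gamma$, order $\sqrt n$ sites and an allocation chosen in advance already give root-$n$ length. The same $n$ measurements spread evenly over the same sites give length at least of order $n^{-3/8}$, by Proposition~\ref{prop:balanced}(b).

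The second moment case is the overlap condition that \citet{li2026} identifies as necessary for $\tau$ to have a finite efficiency bound. If $\omega$ were known, inverse weighting and Chebyshev's inequality would give an honest root-$n$ interval under it. When only the moment bound is known, no design does so, even when the calibration is correct.

The two thresholds in Corollary~\ref{cor:threshold} are distinct. Let $\varphi(t)$ be proportional to $t^2\log^\gamma(e+t)$ with $\gamma\geq0$, so that $\Phi(u)$ is of order $u^2\log^{-\gamma}u$ for large $u$. Root-$n$ length is then attainable sequentially if and only if $\gamma>1$, and by a fixed design if and only if $\gamma>2$.

\section{Conclusion}
\label{sec:conclusion}

Calibration can support short intervals for the transported ATE itself, provided the experiment is designed to check the calibration. Under our assumptions, \eqref{eq:costs} and \eqref{eq:epsilon} give the cost of that check up to constants.

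The results have limits. Our constants are far too large for a dataset of the size of the crop rotation study, and we have not sought sharp ones. The lower bounds concern uniform coverage without smoothness of $\mu$ or $\omega$, so they do not conflict with the pointwise asymptotics of \citet{li2026}.

Replicates may also share an unrecorded site characteristic $U$. The procedure uses covariates only through $\hat f$, so Theorem~\ref{thm:upper} applies unchanged with $(X,U)$ in place of $X$, if the assumptions hold for that pair. Selection of sites on $U$ is then allowed. However, effect variation due to $U$ counts as misspecification and lengthens the interval, as Proposition~\ref{prop:balanced}(c) indicates it must.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\epsilon=2^{-K}$. If $K\leq6$, then $[-1,1]$ covers $\tau$ and has length at most $128\epsilon$. So assume $K\geq7$. By \eqref{eq:facts} and \eqref{eq:epsilon}, we have $1/m\leq\epsilon$ and $n^{-1/2}\leq\epsilon$.

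\paragraph{Budgets.}
Step 2 uses at most $m/2$ sites and $n/2$ measurements. Since $\lceil\Phi_k\rceil\leq2\Phi_k$, test $j$ uses at most $4\Phi_j$ sites. All tests together use at most $8\Phi_{K-6}\leq m/8$ sites.

Since $t_k\leq4\log(e\Phi_k)$, the fixed version of test $j$ uses at most $128\,n_{\fix}(j)$ measurements. In either version, all tests together therefore use at most
\[
1024\sum_{j\leq K-6}n_\bullet(j)\leq1024\cdot\tfrac43\cdot4^{-6}\,n_\bullet(K)\leq n/3
\]
measurements. The allocation in the fixed version is deterministic.

\paragraph{One test.}
Condition on the data used to fit $\hat f$, and put $g=(\mu-\hat f)/2$, so that $|g|\leq1$. The sites of Step 3 are independent, and so are the tests. The residuals at site $i$ lie in $[-1,1]$ and have conditional mean $g(X_i)$. We define alarms on the full array of potential measurements, whether or not they are all taken.

By Hoeffding's inequality, after $t$ blocks the running mean is farther than $b$ from $g(X_i)$ with probability at most $2e^{-8t}$. It is farther than $b/2$ with probability at most $2e^{-2t}$. Consequently:
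\begin{enumerate}
\item[(i)] a site with $|g(X_i)|>2b$ raises an alarm with probability at least $1-\sum_{t\geq1}2e^{-8t}\geq1/2$;
\item[(ii)] at a site with $|g(X_i)|\leq b/2$, the running mean exceeds $b$ in absolute value after each of the first $t$ blocks with probability at most $2e^{-2t}$.
\end{enumerate}
In both versions, passing requires that no site raise an alarm. By (i) and the upper bound in Proposition~\ref{prop:tails},
\begin{equation}
\label{eq:sound}
\Pr(\text{test $j$ passes})\leq\exp\{-T_j(g/2)/2\}\leq\exp\{3/4-2^j\|g\|_\varphi/8\}.
\end{equation}

Now suppose $\|g\|_\varphi\leq2^{-j}/64$. The lower bound in Proposition~\ref{prop:tails} gives $T_j(2g)\leq1/16$. Call a site \emph{small} if $|g(X_i)|\leq b/2$, where $b$ is the threshold of its level. There are three ways for the test to fail.

First, some site is not small. This has probability at most $2T_j(2g)\leq1/8$. Second, some small site raises an alarm. By (ii), this has probability at most
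\[
\sum_k2\Phi_k\cdot2e^{-2t_k}\leq4e^{-6}\sum_k\Phi_k^{-1}\leq8e^{-6}<1/16.
\]
Third, in the sequential version, the small sites exceed the measurement cap. By (ii), a small site needs on average at most $1+\sum_{t\geq1}2e^{-2t}\leq2$ blocks. The small sites therefore need on average at most $64\,n_{\seq}(j)$ measurements, and Markov's inequality bounds the probability of this event by $1/16$. Hence
\begin{equation}
\label{eq:complete}
\|g\|_\varphi\leq2^{-j}/64\quad\Longrightarrow\quad\Pr(\text{test $j$ fails})\leq1/4.
\end{equation}

\paragraph{Coverage.}
Let $c_\alpha=8\log(10/\alpha)>1$. If $\|g\|_\varphi>c_\alpha2^{-J}$, then $J\geq1$ because $\|g\|_\varphi\leq1$. So some test $j$ with $2^j\|g\|_\varphi>c_\alpha$ has passed. By \eqref{eq:sound}, this has probability at most
\[
e^{3/4}\sum_{i\geq0}(\alpha/10)^{2^i}\leq e^{3/4}\alpha/9<\alpha/2.
\]
Otherwise $|\tau-\e_{\obs}[\hat f(X)]|\leq2\|g\|_\varphi\leq2c_\alpha2^{-J}$. By Hoeffding's inequality on the held-out records, $|\hat\tau-\e_{\obs}[\hat f(X)]|$ exceeds $\sqrt{2\log(4/\alpha)/N_0}$ with probability at most $\alpha/2$. Thus $I$ is honest.

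\paragraph{Length given the pilot fit.}
Let $j^*$ be the largest $j\in\{1,\ldots,K-6\}$ with $\|g\|_\varphi\leq2^{-j}/64$, or $0$ if there is none. Then $2^{-j^*}\leq\max\{64\epsilon,128\|g\|_\varphi\}$. By \eqref{eq:complete} and independence, $\Pr(J\leq j^*-i)\leq4^{-i}$ for $1\leq i\leq j^*$. Therefore
\[
\e[2^{-J}]\leq2^{-j^*}\Big(1+\sum_{i\geq1}2^i4^{-i}\Big)=2^{1-j^*}.
\]
As $N_0\geq n/3$, the conditional expected length is at most
\begin{equation}
\label{eq:conditional}
C\{\epsilon+\|\mu-\hat f\|_\varphi\}.
\end{equation}
Here and below, $C$ denotes constants depending only on $\alpha$, $B$ and $\lambda$.

\paragraph{The pilot fit.}
Let $m_0=\lfloor m/2\rfloor$ and $r_0=\lfloor n/m\rfloor$, so that $m_0r_0\geq n/6$. Write $\psi_i=\psi(\Delta(X_i))$ and $\hat\psi_i=\psi(\hat\Delta(X_i))$, let $\bar D_i$ be the site means, and put $\rho(x)=\|\psi(\hat\Delta(x))-\psi(\Delta(x))\|$. Note that $\|\bar\beta\|\leq B/\lambda$.

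By boundedness and \eqref{eq:rate}, the matrix $\hat M=m_0^{-1}\sum_i\hat\psi_i\hat\psi_i^\top$ has mean squared Frobenius distance at most $C/m$ from $\e_{\rct}[\psi_1\psi_1^\top]$. Let $\mathcal E$ be the event that the smallest eigenvalue of $\hat M$ is at least $\lambda/2$. Then $\Pr(\mathcal E^c)\leq C/m\leq C\epsilon$. On $\mathcal E$,
\[
\hat\beta-\bar\beta=\hat M^{-1}\frac1{m_0}\sum_{i=1}^{m_0}\hat\psi_i\Big[\{\bar D_i-\mu(X_i)\}+\{\mu(X_i)-\bar\mu(X_i)\}+(\psi_i-\hat\psi_i)^\top\bar\beta\Big].
\]
Given $\hat\Delta$ and the covariates, the average of $\hat\psi_i\{\bar D_i-\mu(X_i)\}$ is centered and has second moment at most $B^2/(m_0r_0)$. Bounding the other two averages termwise gives
\[
\e\big[\|\hat\beta-\bar\beta\|\indic_{\mathcal E}\big]\leq C\{n^{-1/2}+\e_{\rct}|\mu(X)-\bar\mu(X)|\}\leq C\{\epsilon+\|\mu-\bar\mu\|_\varphi\}.
\]
Next, Chebyshev's inequality gives $T_K(\rho/B)\leq n_{\seq}(K)\,\e_{\rct}[\rho(X)^2]/B^2$, and $n_{\seq}(K)\leq n$ for both design types. Proposition~\ref{prop:tails} and \eqref{eq:rate} then yield $\e\|\rho\|_\varphi\leq5B\epsilon$.

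Clipping cannot increase the distance to $\mu$, so
\[
|\hat f-\mu|\leq|\mu-\bar\mu|+B\|\hat\beta-\bar\beta\|+\|\bar\beta\|\rho.
\]
It follows that $\e[\|\hat f-\mu\|_\varphi\indic_{\mathcal E}]\leq C\{\epsilon+\|\mu-\bar\mu\|_\varphi\}$. We apply \eqref{eq:conditional} on $\mathcal E$ and $|I|\leq2$ on its complement to finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\tau_0=\e_{\obs}[\mu_0(X)]$. For a finitely supported distribution $G$ on $[-1,1]$, let $Q_G$ be the law of the data when the design is run in the following auxiliary model. The $X_i$ are i.i.d.\ from $f_{\obs}$. Independent site effects $A_i$ are i.i.d.\ from $G$. The measurements are $D_{i\ell}=\mu_0(X_i)+\xi_{i\ell}/2$, where the $\xi_{i\ell}$ are conditionally independent signs with mean $A_i$.

We write $\delta_a$ for the point mass at $a$, and $Q_0=Q_{\delta_0}$ for the law of the data under $P_0$. The first lemma shows that site effects can be hidden in the covariates, together with sampling weights that depend on them.

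\begin{lemma}
\label{lem:embedding}
Let $G$ and $G'$ have the same finite support in $[-1,1]$, and suppose that $\sum_aG\{a\}\varphi(G'\{a\}/G\{a\})\leq1$. For every integer $\nu\geq1$ there is a prior on experimental laws satisfying Assumptions~\ref{assump:replication} and~\ref{assump:positivity} with the following properties. Each law has
\[
\mu=\mu_0+\frac{A(\cdot)}2,\qquad\omega=\frac{G'\{A(\cdot)\}}{G\{A(\cdot)\}},\qquad\tau=\tau_0+\frac12\sum_aa\,G'\{a\},
\]
for some function $A(\cdot)$ with values in the support. For any design, the prior mixture of the data laws is within total variation distance $m^2/(2\nu)$ of $Q_G$.
\end{lemma}
\begin{proof}
Since the observational covariate law is nonatomic, there is a measurable $V$ such that $V(X)$ is uniform on $[0,1)$ under it. Define the cell of $x$ as $c(x)=\lfloor\nu V(x)\rfloor$. Let $W$ map the uniform distribution on $[0,1)$ to $G'$. Draw independent uniform shifts $U_0,\ldots,U_{\nu-1}$ and set
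\[
A(x)=W\big((\nu V(x)+U_{c(x)})\bmod1\big),\qquad f_{\rct}(x)=f_{\obs}(x)\frac{G\{A(x)\}}{G'\{A(x)\}}.
\]
Given $X=x$, let $D=\mu_0(x)+\xi/2$ for a sign $\xi$ with mean $A(x)$.

For every value of the shifts, $A(X)$ has law $G'$ under $f_{\obs}$. Hence $f_{\rct}$ is a density, and $A(X)$ has law $G$ under it. This proves the displayed identities and both assumptions.

If $x_1,\ldots,x_m$ lie in distinct cells, then $A(x_1),\ldots,A(x_m)$ are i.i.d.\ from $G'$ under the prior. At such points the mixture density of $(X_i,A(X_i))_{i\leq m}$ is therefore $\prod_if_{\obs}(x_i)G\{a_i\}$, as in the auxiliary model. In that model two sites share a cell with probability at most $m^2/(2\nu)$. Given the covariates and site effects, the data are generated in the same way in both models.
\end{proof}

\begin{lemma}
\label{lem:length}
Suppose $G$ has nonnegative mean and $G\{a\}\geq1/\Phi(u)$ for some $a>0$ and $u\geq1$. If $\TV(Q_0,Q_G)\leq1/4$, then every honest interval has $\e_0|I|\geq a/(16u)$.
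\end{lemma}
\begin{proof}
Put $\pi=G\{a\}$ and $G'=\{1-1/(2u)\}G+\delta_a/(2u)$. The ratio $G'/G$ is at most the average of $2$ and $\indic_{\{a\}}/(u\pi)$. By convexity, $\pi\mapsto\pi\varphi(1/(u\pi))$ is nonincreasing. So \eqref{eq:facts} gives
\[
\sum_zG\{z\}\varphi\Big(\frac{G'\{z\}}{G\{z\}}\Big)\leq\frac{\varphi(2)}2+\frac\pi2\varphi\Big(\frac1{u\pi}\Big)\leq\frac12+\frac{\varphi(\Phi(u)/u)}{2\Phi(u)}\leq1.
\]
Lemma~\ref{lem:embedding} supplies priors under which $\tau$ is a constant $\tau_1\geq\tau_0+a/(4u)$. Honesty and $\nu\to\infty$ give $Q_G(\tau_1\in I)\geq1-\alpha$. The law $P_0$ also satisfies the assumptions, so $Q_0(\tau_0\in I)\geq1-\alpha$. Under $Q_0$, the interval thus contains both points with probability at least $1-2\alpha-1/4\geq1/4$.
\end{proof}

We now use the mixtures $G=(1-\pi)\delta_0+\pi\delta_a$. Let $L_i=\prod_\ell(1+a\xi_{i\ell})$, where the product is over the measurements taken at site $i$. The factors describing the design's choices cancel from the likelihood ratio. Averaging over the independent $A_i$ gives
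\begin{equation}
\label{eq:lr}
\frac{dQ_G}{dQ_0}=\prod_{i=1}^m(1-\pi+\pi L_i).
\end{equation}
Let $K=K_\bullet$, with $\bullet=\fix$ for the claim about fixed designs and $\bullet=\seq$ for the general claim. By maximality, either $\Phi_{K+1}>m$ or $n_\bullet(K+1)>n$.

\paragraph{Case 1: $\Phi_{K+1}>m$.}
Take $a=1$, $u=2^{K+3}$ and $\pi=1/\Phi(u)\leq1/(4m)$. With probability at least $3/4$ all site effects are zero, so $\TV(Q_0,Q_G)\leq1/4$ for any design. Lemma~\ref{lem:length} gives $\e_0|I|\geq2^{-K-7}$.

\paragraph{Case 2: the design is fixed and $n_{\fix}(K+1)>n$.}
Let $K'=K+1+J_0$, where $J_0$ is an absolute integer constant chosen below. For $k=0,\ldots,K'$, let $G_k$ have parameters $a_k=2^{k-K'}$ and $\pi_k=1/\Phi_k$. By Lemma~\ref{lem:length} with $u=2^k$, we get $\e_0|I|\geq2^{-K'}/16$ once some $k$ has $\TV(Q_0,Q_{G_k})\leq1/4$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\TV\leq H$, that $H^2\leq\min\{2\TV,\chi^2\}$, and that $H^2$ is subadditive over products. Condition on the covariates, the observational data and the external randomization, which have the same law under all the $Q_G$. The numbers $r_i$ of measurements are then fixed, and the sites are independent. Hence $H^2(Q_0,Q_{G_k})\leq\e_0\sum_ih_k(r_i)$, where
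\[
h_k(r)=\min\big\{2\pi_k,\ \pi_k^2(e^{ra_k^2}-1)\big\},
\]
because the $\chi^2$ divergence at one site is $\pi_k^2\{(1+a_k^2)^r-1\}$.

Put $x_k=a_k^{-2}\log(e\Phi_k)$, so that $n_{\fix}(K')=\sum_kx_k\Phi_k$. For each dyadic interval $[2^i,2^{i+1})$ that contains some $x_k$, keep only the largest such index $k$. Call the set of kept indices $\mathcal K$. Since $\Phi_k$ at least doubles with $k$,
\begin{equation}
\label{eq:kept}
\sum_{k\in\mathcal K}x_k\Phi_k\geq n_{\fix}(K')/4,\qquad\sum_{k\in\mathcal K:\,x_k<2r}x_k\leq8r.
\end{equation}
If $r\leq x_k/2$, the inequality $e^y-1\leq ye^y$ gives
\[
x_k\Phi_kh_k(r)\leq\sqrt e\,r\,\Phi_k^{-1/2}\log(e\Phi_k).
\]
As $\Phi_k\geq2^k$, these bounds sum over $k$ to at most an absolute multiple of $r$. If $r>x_k/2$, then $x_k\Phi_kh_k(r)\leq2x_k$, and these bounds sum over $\mathcal K$ to at most $16r$ by \eqref{eq:kept}. So $\sum_{k\in\mathcal K}x_k\Phi_kh_k(r)\leq C_0r$ for an absolute constant $C_0$.

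Summing over sites and using $\sum_ir_i\leq n$, we obtain
\[
\min_{k\in\mathcal K}H^2(Q_0,Q_{G_k})\leq\frac{4C_0n}{n_{\fix}(K')}\leq4C_0\,4^{-J_0}.
\]
Choosing $J_0$ to make this at most $1/16$ completes the case.

\paragraph{Case 3: the design is arbitrary and $n_{\seq}(K+1)>n$.}
Let $K'=K+4$. For $k=0,\ldots,K'$, let $G_k$ have parameters
\[
a_k=2^{k-K'}/4\leq1/4,\qquad\pi_k=1/(2\Phi_k)\leq1/2.
\]
Since $\pi_k\geq1/\Phi(2^{k+1})$, Lemma~\ref{lem:length} gives $\e_0|I|\geq2^{-K'}/128$ once some $k$ has $\TV(Q_0,Q_{G_k})\leq1/4$.

Fix $k$ and omit it from the notation for now. Under $Q_0$, each $L_i$ is a bounded martingale with mean one as the measurements are taken. So \eqref{eq:lr} gives
\[
\KL(Q_0\|Q_G)=\e_0\sum_i\big[\pi(L_i-1)-\log\{1+\pi(L_i-1)\}\big].
\]
Define two nonnegative, convex, continuously differentiable functions that vanish at $L=1$:
\[
g_0(L)=\begin{cases}(L-1)^2,&L\leq6,\\10L-35,&L>6,\end{cases}
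\qquad
g_1(L)=\begin{cases}0,&L\leq2,\\(L-2)^2/2,&2<L\leq4,\\2L-6,&L>4.\end{cases}
\]
For $L\leq6$, the bracket above is at most $\pi^2g_0(L)$, because $y-\log(1+y)\leq y^2$ for $y\geq-1/2$. For $L>6$ it is at most $\pi L\leq\pi g_1(L)$.

A measurement changes the likelihood ratio of its site from $L$ to $L(1\pm a)$ with equal probabilities, and leaves the other sites unchanged. The conditional expected increase of $g_s(L)$, for $s=0,1$, is at most $a^2L^2/2$ times the essential supremum of $g_s''$ on $[L(1-a),L(1+a)]$. As $a\leq1/4$, this increase is at most $64a^2$ for $g_0$, and at most $18a^2\indic(3/2\leq L\leq6)$ for $g_1$.

Say that a measurement is \emph{charged to $k$} if, just before it is taken, the likelihood ratio of its site for $a_k$ lies in $[3/2,6]$. Let $N_k$ be the number of measurements charged to $k$. Summing the increases over the at most $n$ measurements yields
\begin{equation}
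\label{eq:kl}
\KL(Q_0\|Q_{G_k})\leq\pi_ka_k^2\big\{64\pi_kn+18\,\e_0N_k\big\}.
\end{equation}

We claim that each measurement is charged to at most six indices. Suppose its site has so far produced $t$ signs with sum $S$, and let $\ell(a)=\sum_{s\leq t}\log(1+a\xi_s)$. For $|y|\leq1/4$ we have $y-y^2\leq\log(1+y)\leq y-y^2/3$, so
\[
aS-a^2t\leq\ell(a)\leq aS-a^2t/3.
\]
Seven charged indices would include three that are congruent modulo $3$. These give values $a'\leq a/8$ and $a''\geq8a$ such that $\ell(a')$, $\ell(a)$ and $\ell(a'')$ all lie in $[\log(3/2),\log6]$.

From $\ell(a'')>0$ we get $S>a''t/3$, and so $at<3S/8$. From $\ell(a')\geq\log(3/2)$ we get $aS\geq8\log(3/2)$. Therefore
\[
\ell(a)\geq aS-a^2t>\tfrac58aS\geq5\log(3/2)>\log6,
\]
a contradiction. This proves the claim, and hence $\sum_kN_k\leq6n$ on every sample path.

Finally, $\sum_k\pi_k\leq1$ and $\sum_k1/(\pi_ka_k^2)=32\,n_{\seq}(K')>2048\,n$. Dividing \eqref{eq:kl} by $\pi_ka_k^2$ and summing over $k$ gives
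\[
\min_k\KL(Q_0\|Q_{G_k})\leq\frac{64n+108n}{2048\,n}<\frac18.
\]
By Pinsker's inequality, the minimizing $k$ has $\TV(Q_0,Q_{G_k})\leq1/4$. In all three cases $\e_0|I|$ is at least an absolute multiple of $2^{-K}$. \qed

\subsection{Proof of Proposition~\ref{prop:balanced}}

Let $G_a=(\delta_a+\delta_{-a})/2$. It has mean zero and $G_a\{a\}=1/2\geq1/\Phi(2)$. By Lemma~\ref{lem:length}, $\e_0|I|\geq a/32$ whenever $\TV(Q_0,Q_{G_a})\leq1/4$.

For (a), a single measurement at a site has a fair sign under $G_1$. So $Q_{G_1}=Q_0$, and the bound follows.

For (b), put $r=n/m$ and $a=r^{-1/2}m^{-1/4}/2$. The $\chi^2$ divergence at one site is
\[
\tfrac12\{(1+a^2)^r+(1-a^2)^r\}-1\leq\cosh(ra^2)-1\leq r^2a^4=\frac1{16m}.
\]
Hence $H^2(Q_0,Q_{G_a})\leq1/16$, and $\e_0|I|\geq m^{1/4}n^{-1/2}/64$. Next take $G=(1-\pi)\delta_0+\pi\delta_1$ with $\pi=1/(4m)$, and $u=4m$. As in Case 1 above, Lemma~\ref{lem:length} gives $\e_0|I|\geq1/(64m)$. The maximum of $m^{-1}$ and $m^{1/4}n^{-1/2}$ is at least their geometric mean with weights $1/5$ and $4/5$, which is $n^{-2/5}$.

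For (c), put $a=2\delta$. Apply Lemma~\ref{lem:embedding} with $G=G_a$, $\nu=4m^2$ and each of $G'_\pm=(G_a+\delta_{\pm a})/2$. The ratios $G'_\pm/G_a$ take the values $1/2$ and $3/2$. So the divergence condition holds, $f_{\rct}\geq2f_{\obs}/3$ and $|\mu-\mu_0|\leq\delta$. The two priors have $\tau=\tau_0\pm\delta/2$, and their mixtures are within total variation distance $1/4$ of each other. Under either mixture, $I$ therefore contains both values with probability at least $1-2\alpha-1/4\geq1/4$. The prior average of $\e|I|$ is thus at least $\delta/4$, and some law in the prior has $\e|I|\geq\delta/4$. \qed

\end{document}
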